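# The Minimax ERP and Power Loss of HAR Tests Under Nonstationarity When Only a Functional Limit Law Is Assumed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-$b$ inference assumes that the partial sums of the errors are close to a Wiener process, which is time-changed when the data are nonstationary. We ask how accurate any one-sided test in the location model can be when this is all that is known and the approximation error is $\delta$ in Prokhorov distance. Power loss is measured against the infeasible test that divides the sample mean by the true long-run standard deviation. First, consider tests that lose at most $\Delta$ against constant means under constant variance, with $\Delta$ small and at least a multiple of $\delta^{2/3}$. Their smallest worst-case error in rejection probability (ERP) has exact order $\delta/\sqrt\Delta$, whether or not the variance may vary under the null. Second, for constant means and bounded time-varying variances, the smallest sum of ERP and power loss has exact order $\delta^{2/3}$. Third, if the mean may be any nonnegative sequence under the alternative, that sum has order $\delta^{1/2}$ up to a logarithmic factor. The lower bounds hold for all tests, and the upper bounds come from explicit ones.

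**JEL Classification:** C12, C18, C22

**Keywords:** Fixed-$b$, HAR inference, Long-run variance, Minimax lower bound, Nonstationarity, Strong approximation.

## 1 Introduction

Heteroskedasticity and autocorrelation robust (HAR) inference began with consistent estimators of the long-run variance (LRV) [see Newey and West (1987) and Andrews (1991)]. The fixed-$b$ approach of Kiefer, Vogelsang and Bunzel (2000) gave up consistency, and two arguments were offered in its favor. It has an error in rejection probability (ERP) of order $T^{-1}$ in stationary Gaussian location models [see Jansson (2004) and Sun, Phillips and Jin (2008)]. It also needs nothing beyond a functional limit law for the partial sums, whereas no LRV estimator is consistent under that assumption alone [see Müller (2007)].

Casini (2021) showed that the usual fixed-$b$ statistics are not pivotal when second moments vary over time. For a Gaussian location model with estimated critical values, he bounded the ERP by $O((Th_1h_2)^{-1/2})$, where $h_1$ and $h_2$ are bandwidths. He read this slower rate as the cost of nonstationarity. He also reported that the corrected test can still have non-monotonic power against nonstationary alternatives [see also Casini, Deng and Perron (2021)]. These findings concern particular procedures. They leave open which costs of nonstationarity every test must bear.

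We study this question for one-sided tests in the location model. Our only assumption is the functional limit law with an error $\delta$ attached to it. We obtain three results for small $\delta$ of order at least $\sqrt{\log T/T}$.

First, suppose that a test loses at most $\Delta$ in power against constant means under constant variance, where $\Delta$ is small and at least a multiple of $\delta^{2/3}$. Then its worst-case ERP is at least of order $\delta/\sqrt\Delta$. This holds even if the limit is known to be an ordinary Wiener process, and one test attains it uniformly over all time changes. Hence time-varying variances under the null do not change the order of the best ERP.

Second, for a constant mean, the smallest sum of ERP and power loss is of order $\delta^{2/3}$. This remains true if the local LRV varies under both hypotheses, provided it is bounded relative to its average.

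Third, if the mean can be any nonnegative sequence under the alternative, the order rises to $\delta^{1/2}$, up to a factor $\log^{5/4}(1/\delta)$. Thus nonstationary alternatives carry a cost that no test avoids. When $\delta$ is $T^{-1/2}$ up to logarithms, the two rates are $T^{-1/3}$ and $T^{-1/4}$ up to logarithms.

The closest work on the limits of inference is Müller (2007, 2011). He requires validity under every process that satisfies a weak convergence assumption, and our framework is a quantitative version of his. Minimax testing over neighborhoods of a model goes back to Huber and Strassen (1973). Lazarus, Lewis and Stock (2021) derive a size-power frontier for kernel and series tests, and Dou (2024) studies optimal tests; both assume stationarity and restrict the spectrum. The preprint arXiv:2612.09246 gives a minimax lower bound for the normal approximation of studentized sums. We know of no earlier rates for all tests under the functional limit law alone, nor of a result separating constant from time-varying means in this way.

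On the constructive side, Ibragimov and Müller (2010) and Canay, Romano and Shaikh (2017) obtain valid tests from finitely many block estimates. Heinrichs and Dette (2021) and Heinrichs (2025) obtain pivots under local stationarity by permuting the observations. Heinrichs and Mies (2026) build change-point tests from self-normalizers that are invariant to time changes. One of our tests uses that same principle, which is not our contribution. What we add is its accuracy and the proof of its rate optimality.

Section 2 sets out the problem. Section 3 states the lower bounds and Section 4 gives tests that attain them. Section 5 concludes. The proofs are in the supplement that follows the references.

## 2 HAR Testing in the Location Model

We observe
$$y_t=\mu_t+e_t,\qquad \mathbb E(e_t)=0,\qquad t=1,\dots,T,$$
and test $\mu=0$ against nonnegative means. A test is a measurable map $\psi:\mathbb R^T\to[0,1]$.

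Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$. The positive constants $c$ and $C$ may change between uses and depend only on $\alpha$ unless stated otherwise. We write $\|\cdot\|$ for the supremum norm on $[0,1]$, $\iota(r)=r$, and $W$ for a standard Wiener process. For $v\in\mathbb R^T$, let $S_v$ be the polygon on $[0,1]$ with $S_v(t/T)=T^{-1/2}\sum_{s\le t}v_s$.

A *variance profile* is a continuous nondecreasing map of $[0,1]$ onto itself. For $1\le K<\infty$, let $\mathcal T_K$ be the set of profiles with Lipschitz constant at most $K$. Let $\mathcal T_\infty$ be the set of all profiles. Note that $\mathcal T_1=\{\iota\}$, the case of constant variance.

**Assumption 2.1.** *There are $\Omega>0$, $\tau\in\mathcal T_K$ and, on a possibly enlarged probability space, a Wiener process $W$ such that*
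$$\mathbb P\big(\|\Omega^{-1/2}S_e-W\circ\tau\|>\delta\big)\le\delta .$$

Let $\mathcal P_K(\delta)$ be the set of pairs, consisting of a mean-zero law for $e$ and a value of $\Omega$, for which this holds.

Casini (2021) assumes that the partial sums converge weakly to $\int_0^r\Sigma(u)\,dW(u)$ with $\Sigma$ bounded. If $\Omega=\int_0^1\Sigma^2>0$, Strassen's theorem then gives Assumption 2.1 with $\tau(r)=\Omega^{-1}\int_0^r\Sigma^2$, $K=\sup\Sigma^2/\Omega$ and some $\delta=\delta_T\to0$. Persistence and heavy tails both enter through $\delta$.

Throughout, $T\ge2$ and
$$3\sqrt{\log T/T}\le\delta\le\delta_0,\tag{2.1}$$
where $\delta_0$ is a small constant depending on $\alpha$. The lower restriction is mild, since no polygon on the sampling grid approximates $W$ to a smaller order. If $W_T$ interpolates $W$ linearly on that grid, the tail bound for a Brownian bridge gives
$$\mathbb P(\|W-W_T\|>\delta/2)\le 2Te^{-T\delta^2/2}\le\delta/4.\tag{2.2}$$
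In particular, Gaussian white noise belongs to $\mathcal P_1(\delta)$.

Put $\beta=\Omega^{-1/2}S_\mu(1)$. The infeasible test that rejects when $S_y(1)>z\sqrt\Omega$ does so with probability $\Phi(\beta-z)+O(\delta)$. We take $\Phi(\beta-z)$ as the benchmark and define
$$\mathrm{ERP}_K(\psi)=\sup_{\mathcal P_K(\delta)}|\mathbb E\psi(e)-\alpha|,\qquad 
\mathrm{PL}^{\rm v}_K(\psi)=\sup_{\mathcal P_K(\delta)}\ \sup_{\mu\in[0,\infty)^T}\big[\Phi(\beta-z)-\mathbb E\psi(\mu+e)\big]_+ .$$
The second quantity is the power loss against time-varying means. The power loss against constant means, $\mathrm{PL}^{\rm c}_K(\psi)$, is defined in the same way with $\mu_1=\dots=\mu_T\ge0$.

## 3 Lower Bounds on the ERP and the Power Loss

The tests in this section are arbitrary. They may be randomized, depend on $\delta$, and use estimated or bootstrap critical values.

**Theorem 3.1.** *There are $c,\Delta_0>0$ with the following property. Let (2.1) hold and $\delta\le\Delta\le\Delta_0$. Suppose that, with i.i.d. $\mathscr N(0,1)$ errors, $\psi$ rejects with probability at most $\alpha+\Delta$ at $\mu=0$ and at least $\Phi(1-z)-\Delta$ at $\mu_t\equiv T^{-1/2}$. Then*
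$$\mathrm{ERP}_1(\psi)\ge c\,\delta/\sqrt\Delta .$$

The intuition is that a nearly efficient test must learn the scale of the data from at least of order $1/\Delta$ local fluctuations of the partial sums. These have size at most of order $\sqrt\Delta$. A perturbation of size $\delta$ therefore changes the apparent scale by a fraction $\delta/\sqrt\Delta$.

We now turn to nonstationary alternatives.

**Theorem 3.2.** *Let (2.1) hold and $\Delta\ge0$. Suppose that the null rejection probability of $\psi$ is at most $\alpha+\Delta$ throughout $\mathcal P_1(\delta)$. Suppose also that, with i.i.d. $\mathscr N(0,1)$ errors, its power is at least $\Phi(S_\mu(1)-z)-\Delta$ for every $\mu\in[0,\infty)^T$. Then*
$$\Delta\ge c\,\delta^{1/2}\log^{-5/4}(1/\delta).$$

The proof uses a mean made of many short positive bursts at random dates. The bursts raise the apparent LRV by a fraction $\epsilon$. Lemma S.1 shows that the resulting partial sums lie within $\epsilon^2$, up to logarithms, of a Wiener process with constant drift and variance $1+\epsilon$. A robust test must then act as if the LRV were $1+\epsilon$, which costs power of order $\epsilon$.

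## 4 Tests That Attain the Bounds

For a continuous $f$ and an integer $k\ge1$, let
$$D_k(f)=\max_{0\le s_1\le t_1\le\dots\le s_k\le t_k\le1}\ \min_{i\le k}\,[f(s_i)-f(t_i)].$$
This is the largest $h$ such that $f$ falls by $h$ on $k$ non-overlapping intervals. It can be computed by counting successive falls of size $h$ and bisecting on $h$. For $k=1$ it is the maximum drawdown, the denominator of the Calmar ratio in finance [see Magdon-Ismail and Atiya (2004)].

Choose $x_k>0$ with $\mathbb P(W(1)>x_kD_k(W))=\alpha$, and define
$$\psi_k(y)=\mathbf 1\{S_y(1)>x_kD_k(S_y)\}.$$
The integer $k$ plays the role of $1/b$. The partial sums are not demeaned, so the null is imposed. The critical value does not depend on the data.

**Theorem 4.1.** *Let (2.1) hold. For every $k\ge1$, $\psi_k$ is nondecreasing in each observation, and*
$$\mathrm{ERP}_\infty(\psi_k)\le C\sqrt k\,\delta,\qquad \mathrm{PL}^{\rm c}_1(\psi_k)\le C\big(k^{-1}+\sqrt k\,\delta\big),\qquad \mathrm{PL}^{\rm v}_\infty(\psi_k)\le C\big(k^{-1/2}+\sqrt k\,\delta\big).$$

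For constant means and bounded variances a batch-means test suffices. Let
$$\widehat\sigma_k^2(f)=\sum_{i=1}^k\Big[f\big(\tfrac ik\big)-f\big(\tfrac{i-1}k\big)-\tfrac1kf(1)\Big]^2,\qquad \psi_k'(y)=\mathbf 1\{S_y(1)>z\,\widehat\sigma_k(S_y)\}.$$

**Theorem 4.2.** *Let (2.1) hold and $K<\infty$. For every $k\ge1$,*
$$\mathrm{ERP}_K(\psi'_k)+\mathrm{PL}^{\rm c}_K(\psi'_k)\le C_K\big(k^{-1}+\sqrt k\,\delta\big),$$
*where $C_K$ depends only on $\alpha$ and $K$.*

Combining the upper and lower bounds gives our main result. The infima are over all tests.

**Theorem 4.3.** *Let (2.1) hold.*

*(i) For $1\le K\le\infty$ and $C\delta^{2/3}\le\Delta\le\Delta_0$,*
$$c\,\frac{\delta}{\sqrt\Delta}\le\inf\big\{\mathrm{ERP}_K(\psi):\ \mathrm{PL}^{\rm c}_1(\psi)\le\Delta\big\}\le C\,\frac{\delta}{\sqrt\Delta}.$$

*(ii) For $1\le K<\infty$,*
$$c\,\delta^{2/3}\le\inf_\psi\big[\mathrm{ERP}_K(\psi)+\mathrm{PL}^{\rm c}_K(\psi)\big]\le C_K\,\delta^{2/3}.$$

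*(iii) For $1\le K\le\infty$,*
$$c\,\delta^{1/2}\log^{-5/4}(1/\delta)\le\inf_\psi\big[\mathrm{ERP}_K(\psi)+\mathrm{PL}^{\rm v}_K(\psi)\big]\le C\,\delta^{1/2}.$$

The last result places the Gaussian model of Casini (2021, Section 4) in our framework. It needs no smoothness of the covariances over time.

**Theorem 4.4.** *Let $e$ be a mean-zero Gaussian vector with $\max_t\sum_s(1+(t-s)^2)|\mathbb E(e_se_t)|\le\Gamma$ and $\mathrm{Var}(\sum_te_t)\ge T/\Gamma$. Then Assumption 2.1 holds with $K=\infty$ and $\delta=C_\Gamma T^{-1/2}\log T$. Hence, for fixed $k$, the ERP of $\psi_k$ is $O(T^{-1/2}\log T)$ uniformly over such errors.*

Additional comments:

1. Casini's condition $\sqrt{Th_1h_2}\,(h_1^2+h_2^2)\to0$ forces $h_1h_2=o(T^{-1/3})$. His bound is therefore always of larger order than $T^{-1/3}$. Theorem 4.4 improves on it with a different statistic. A two-sided test with the same order of ERP follows by applying $\psi_k$ at level $\alpha/2$ to $y$ and to $-y$, since the two rejection regions are disjoint.

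2. The lower bounds concern tests that rely on Assumption 2.1 alone. The least favorable errors have a constant variance profile, but they need not be Gaussian or second-order stationary. There is no conflict with the $O(T^{-1})$ ERP available in smaller classes.

3. By monotonicity, the power of $\psi_k$ is nondecreasing in each $\mu_t$, for every error law and sample size. For the same reason its size bound extends to the null hypothesis that $\mu_t\le0$ for all $t$.

4. Existing block-based tests cannot attain part (iii) of Theorem 4.3. Suppose a test depends only on the sums over fixed blocks, and has level $\alpha$ whenever these are independent centered normals. This covers the test of Canay, Romano and Shaikh (2017), and that of Ibragimov and Müller (2010) at the levels where it is valid. Take Gaussian white noise errors and add a signal $|\zeta|$ to the first block sum, with $\zeta\sim\mathscr N(0,v)$ independent. The resulting law is at most twice the null law obtained by adding $\zeta$. Average power is thus at most $2\alpha$, and letting $v\to\infty$ gives $\mathrm{PL}_1^{\rm v}\ge1-2\alpha$.

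5. Two gaps remain. We have not determined the logarithmic factor in part (iii). For constant means and $K=\infty$, our bounds only place the quantity in part (ii) between the orders $\delta^{2/3}$ and $\delta^{1/2}$.

## 5 Conclusions

When inference in the location model rests only on a functional limit law, two kinds of nonstationarity have different consequences. Time-varying variances under the null leave the order of the ERP-power frontier unchanged. If they are bounded, they also leave the minimax rate $\delta^{2/3}$ unchanged. Time-varying means under the alternative slow that rate to $\delta^{1/2}$, up to a logarithm, for every test. These are statements about orders of magnitude. Sharp constants, finite-sample comparisons and the extension to regressions are left for future work.

---

# Supplement

## S.A Mathematical Proofs

We use the Lévy–Ciesielski expansion
$$W=Z\iota+B,\qquad B=\sum_{j\ge0}\sum_{i=1}^{2^j}Z_{ji}h_{ji}.$$
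Here $Z=W(1)$ and the $Z_{ji}$ are i.i.d. $\mathscr N(0,1)$, and $h_{ji}$ is the tent of height $2^{-j/2-1}$ on the $i$th dyadic interval of length $2^{-j}$.

A path $f$ with $f(0)=0$ *generates* the data $\sqrt T[f(t/T)-f((t-1)/T)]$, $t\le T$. We write $\psi(f)$ for a test applied to these data. The $L^q$ norm of a random variable is $\|\cdot\|_q$.

### S.A.1 Proof of Theorem 3.1

Take $\Delta_0\le1/2$. No constant below depends on $\Delta_0$ until it is fixed in Step 3.

*Step 1: the test is close to the Neyman–Pearson test.* Let $\psi=\psi(W)$, $\psi^*=\mathbf 1\{Z>z\}$, $\Lambda=e^{Z-1/2}$ and $\lambda=e^{z-1/2}$. Since $\Lambda$ is the likelihood ratio of $W+\iota$ with respect to $W$, the hypotheses give
$$\mathbb E\,|\psi-\psi^*||\Lambda-\lambda|=\mathbb E(\psi^*-\psi)(\Lambda-\lambda)\le(1+\lambda)\Delta .$$
Put $d=\mathbb E(|\psi-\psi^*|\mid B)$. The variable $\Lambda$ is independent of $B$ and has a bounded density. Hence, for all $u>0$,
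$$d\le Cu+u^{-1}\,\mathbb E\big(|\psi-\psi^*||\Lambda-\lambda|\,\big|\,B\big).$$
Minimize over $u$, square, and take expectations. This gives the first of the bounds
$$\|d\|_2\le C\Delta^{1/2},\qquad \|\psi-\psi^*\|_2\le(\mathbb Ed)^{1/2}\le C\Delta^{1/4},\tag{S.1}$$
and the second follows from it.

*Step 2: a second null law.* Let $J=\lfloor\log_2(\Delta_0/\Delta)\rfloor$ and $\epsilon=2^{J/2}\delta/10$. Since $\delta\le\Delta\le\Delta_0$, we have $\epsilon\le1/16$ and $2^J\epsilon^2\le1$. Put $l_j=(j-J)_+$ and
$$g_j(x)=x+\epsilon\,\mathrm{sgn}(x)(|x|-l_j)_+,\qquad X=(1+\epsilon)Z\iota+\sum_{j,i}g_j(Z_{ji})h_{ji}.$$
Because $|g_j(x)-(1+\epsilon)x|\le\epsilon l_j$,
$$\|X-(1+\epsilon)W\|\le\epsilon\sum_{j>J}(j-J)2^{-j/2-1}\le5\epsilon2^{-J/2}=\delta/2 .$$
The errors generated by $X$ are symmetric and integrable. By (2.2) they belong to $\mathcal P_1(\delta)$, with $\Omega=(1+\epsilon)^2$.

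Let $p_j$ be the density of $g_j(Z_{j1})$. It equals $\varphi$ on $|x|<l_j$. On $|x|>l_j$,
$$\frac{p_j(x)}{\varphi(x)}=\frac{\exp\{[x^2-g_j^{-1}(x)^2]/2\}}{1+\epsilon}\in\big[(1+\epsilon)^{-1},\,e^{\epsilon x^2}\big],$$
because $|x|/(1+\epsilon)\le|g_j^{-1}(x)|\le|x|$. It follows that
$$\chi_j^2:=\int\Big(\frac{p_j}{\varphi}-1\Big)^2\varphi\le\epsilon^2\int_{|x|>l_j}(1+x^2)^2e^{x^2/8}\varphi(x)\,dx\le C\epsilon^2e^{-l_j^2/4}.$$
Thus $\sum_j2^j\chi_j^2\le C2^J\epsilon^2\le C$. The partial products of the ratios $(p_j/\varphi)(Z_{ji})$ form an $L^2$-bounded martingale, with limit $\ell=\ell(B)$.

Let $\ell_0=\ell_0(Z)$ be the likelihood ratio of $\mathscr N(0,(1+\epsilon)^2)$ to $\mathscr N(0,1)$, which is the case $l_j=0$ above. The law of $X$ has density $\ell_0\ell$ with respect to that of $W$, and
$$\|\ell-1\|_2\le C2^{J/2}\epsilon,\qquad\|\ell\|_2\le C,\qquad\|\ell_0-1\|_2\le C\epsilon.\tag{S.2}$$

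*Step 3: comparison.* We have
$$\mathbb E\psi(X)-\mathbb E\psi(W)=\mathbb E(\ell_0\ell-1)\psi^*+\mathbb E(\ell-1)(\psi-\psi^*)+\mathbb E\,\ell(\ell_0-1)(\psi-\psi^*).$$
The first term is $\Phi(-z/(1+\epsilon))-\alpha\ge c_1\epsilon$, with $c_1>0$. By (S.1)–(S.2), the second has absolute value at most
$$\|\ell-1\|_2\|d\|_2\le C\epsilon(2^J\Delta)^{1/2}\le C\epsilon\Delta_0^{1/2}.$$
Since $\ell$ and $\ell_0$ are independent, the third has absolute value at most $C\epsilon\Delta_0^{1/4}$.

Fix $\Delta_0$ so small that the sum is at least $c_1\epsilon/2$. Both error laws belong to $\mathcal P_1(\delta)$, so $\mathrm{ERP}_1(\psi)\ge c_1\epsilon/4\ge c\delta/\sqrt\Delta$. $\square$

### S.A.2 Proof of Theorem 3.2

We begin with a coupling lemma. It uses the dyadic scheme of Komlós, Major and Tusnády (1975). That the scheme is more accurate for nearly Gaussian summands is the theme of Götze and Zaitsev (2001). We prove the version we need directly.

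For $n=2^J$, put
$$L=6\sqrt{\log n},\qquad p=L/\sqrt n,\qquad\epsilon=p/L^2,\qquad s=\sqrt{1+\epsilon}.$$
Let $N_1,\dots,N_n$ be i.i.d. Poisson($p$) and independent of $W$. Let $m$ be the polygon with $m(0)=0$ that rises by $N_i/(L\sqrt n)$ on the cell $[(i-1)/n,i/n]$.

**Lemma S.1.** *There are absolute constants $C_*\ge1$ and $n_0$ such that, for $n\ge n_0$, some Wiener process $\widetilde W$ on the same probability space satisfies*
$$\mathbb P\big(\|W+m-\iota-s\widetilde W\|>C_*L^3/n\big)\le n^{-2}.$$

*Proof of Lemma S.1.* Let $U=(W+m-\iota)/s$. Its increments over the cells, multiplied by $\sqrt n$, are the i.i.d. variables $\xi_i=[G_i+(N_i-p)/L]/s$, where $G_i\sim\mathscr N(0,1)$. They have mean zero and variance one. For $M\le n$, let $f_M$ be the density of $M^{-1/2}\sum_{i\le M}\xi_i$, and put $\eta_M=p/\sqrt M$.

*Step 1: density bounds.* The moment generating function of $f_M$ is $\exp\{\zeta^2/2+\rho_M(\zeta)\}$, where
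$$\rho_M(\zeta)=Mp\;r\big(\zeta/(sL\sqrt M)\big),\qquad r(w)=e^w-1-w-w^2/2.$$
We have $|r(w)|\le|w|^3e^{(\mathrm{Re}\,w)_+}/6$ and $\mathrm{Re}\,r(u+iv)\le r(u)+v^2/2$. Hence, for $|x_0|\le2L$, real $t$ and large $n$,
$$|\rho_M(x_0+it)|\le2\eta_M(2+|t|)^3,\qquad \mathrm{Re}\,\rho_M(x_0+it)\le16p+\epsilon t^2/2\le1+t^2/4.\tag{S.3}$$
Fourier inversion along the line $\zeta=x_0+it$ gives
$$f_M(x)=\frac1{2\pi}\int\exp\{\zeta^2/2+\rho_M(\zeta)-\zeta x\}\,dt\le Ce^{x_0^2/2-x_0x}\quad\text{for all }x.\tag{S.4}$$
With $x_0=x$, the same formula reads $f_M(x)/\varphi(x)=\int\varphi(t)e^{\rho_M(x+it)}dt$. Since $|e^\rho-1|\le|\rho|\max(1,e^{\mathrm{Re}\,\rho})$, (S.3) yields
$$f_M(x)=\varphi(x)\,(1+O(\eta_M))\quad\text{uniformly in }|x|\le2L.\tag{S.5}$$

*Step 2: conditional quantiles.* Consider a dyadic interval made of $2M$ cells. Let $u$ and $v$ be the standardized sums of the $\xi_i$ over its two halves. Put $A=(u+v)/\sqrt2$ and $A'=(u-v)/\sqrt2$. Then $A'$ is the coefficient of $U$ on the tent over this interval. Given $A=a$, it has density
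$$q(x)=f_M\Big(\frac{a+x}{\sqrt2}\Big)f_M\Big(\frac{a-x}{\sqrt2}\Big)\Big/f_{2M}(a).$$
Let $|a|\le L$. For $|x|\le L$, apply (S.5) to all three factors. For $|x|>L$, apply (S.4) to the numerator with $x_0=(a\pm L\,\mathrm{sgn}\,x)/\sqrt2$. We obtain
$$q(x)=\varphi(x)(1+O(\eta_M))\ \text{ for }|x|\le L,\qquad q(x)\le Ce^{L^2/2-L|x|}\ \text{ for }|x|>L.\tag{S.6}$$
Let $F$ be the distribution function of $q$. For $0\le x\le L/2$,
$$1-F(x)=\Phi(-x)(1+O(\eta_M))+O(e^{-L^2/2})=\Phi(-x)(1+O(\eta_M)),$$
because $e^{-L^2/2}/\Phi(-L/2)\le CLe^{-3L^2/8}\le C\eta_n$. The left tail is treated in the same way. The derivative of $\log\Phi(-x)$ is bounded away from zero on $x\ge-1$, so
$$|\Phi^{-1}(F(x))-x|\le C\eta_M\quad\text{for }|x|\le L/2.\tag{S.7}$$
By (S.4)–(S.5), the density $f_n$ of $U(1)$ also satisfies (S.6), and hence (S.7), with $M=n$.

*Step 3: the coupling.* We define $\widetilde W$ through its coefficients. Its value at 1 is the normal quantile transform of $U(1)$. At levels $j<J$, its coefficients are the conditional transforms $\Phi^{-1}(F(A'))$. At levels $j\ge J$, they are the $Z_{ji}$.

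Given all coarser coefficients of $U$, the variables $A'$ at one level are independent, with the conditional densities of Step 2. The $Z_{ji}$ with $j\ge J$ are independent of all the $\xi_i$. So the new coefficients are i.i.d. $\mathscr N(0,1)$, and $\widetilde W$ is a Wiener process.

By (S.3) and Chernoff's bound, each $A$ and $A'$ exceeds $L/2$ in absolute value with probability at most $Ce^{-L^2/8}=Cn^{-9/2}$. There are fewer than $2n$ of them, and $U(1)$ is one. Suppose that none exceeds $L/2$. At level $j<J$ we have $M=n2^{-j-1}$, so by (S.7) that level contributes at most $C\eta_M2^{-j/2-1}\le CL/n$ to $\|U-\widetilde W\|$. The linear term contributes at most $C\eta_n=CL/n$.

At levels $j\ge J$ the coefficients of $U$ are $Z_{ji}/s$, since $m$ is linear on cells. These levels contribute at most $\epsilon\|W-W_n\|$. This is at most $\epsilon L/\sqrt n=1/n$, except with probability $2ne^{-2L^2}$. Summing and using $J\le CL^2$ proves the lemma. $\square$

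*Proof of Theorem 3.2.* Let $n\ge n_0$ be the smallest power of two with $C_*L^3/n\le\delta/2$. For small $\delta_0$, minimality gives $L^3/n\ge c\delta$ and $\log n\le C\log(1/\delta)$. Thus
$$\epsilon=L^{-5/2}(L^3/n)^{1/2}\ge c\,\delta^{1/2}\log^{-5/4}(1/\delta).\tag{S.8}$$
Let $\mathbb P_1$ be the probability in Lemma S.1, and put $Y=W+m$. Given $m$, the data generated by $Y$ have nonnegative means and i.i.d. $\mathscr N(0,1)$ errors. The power hypothesis and the lemma give
$$\mathbb E_1\psi(Y)\ge\mathbb E_1\Phi(m(1)-z)-\Delta=\mathbb P_1(Y(1)>z)-\Delta\ge\Phi\Big(\frac{1-z}s\Big)-\delta-\Delta.\tag{S.9}$$

Define $\mathbb P_0$ by $d\mathbb P_0/d\mathbb P_1=\exp\{-\widetilde W(1)/s-1/(2s^2)\}$. Under $\mathbb P_0$, $W^0=\widetilde W+\iota/s$ is a Wiener process. The density has second moment less than 4, so the Cauchy–Schwarz inequality gives
$$\mathbb P_0(\|Y-sW^0\|>\delta/2)\le2/n\le\delta/4 .$$
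Let $e$ be the data generated by $Y$ under $\mathbb P_0$. They are integrable, again by Cauchy–Schwarz. By (2.2), $\|S_e/s-W^0\|\le\delta$ except with probability $\delta/2$.

To center these errors, let $I$ be an independent Bernoulli($\delta/4$) variable and put $e'=e-(4/\delta)I\,\mathbb E_0(e)$. Then $e'$ has mean zero and equals $e$ except with probability $\delta/4$. Its law belongs to $\mathcal P_1(\delta)$, so $\mathbb E_0\psi(Y)\le\alpha+\Delta+\delta/4$.

Since $d\mathbb P_1/d\mathbb P_0=\exp\{W^0(1)/s-1/(2s^2)\}$, the most powerful level-$\alpha$ test of $\mathbb P_0$ against $\mathbb P_1$ rejects when $W^0(1)>z$. Its power is $\Phi(1/s-z)$, and its likelihood ratio threshold is at most $\exp(z)$. The Neyman–Pearson inequality therefore gives
$$\mathbb E_1\psi(Y)\le\Phi(1/s-z)+\exp(z)\,(\Delta+\delta).\tag{S.10}$$
The arguments of $\Phi$ in (S.9) and (S.10) are bounded and differ by $z(1-1/s)\ge z\epsilon/4$. Hence $\Delta+\delta\ge c\epsilon$. For small $\delta_0$, (S.8) completes the proof. $\square$

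### S.A.3 Proof of Theorem 4.1

*Step 1: reduction to a Wiener process.* Directly from its definition, $D_k$ is nonnegative, positively homogeneous and 2-Lipschitz in $\|\cdot\|$. Also, $D_k(f\circ\tau)=D_k(f)$ for $\tau\in\mathcal T_\infty$, and $D_k(f+m)\le D_k(f)$ for nondecreasing $m$. For $x\ge0$, the functional $H(f)=f(1)-xD_k(f)$ thus satisfies
$$H(f+m)\ge H(f)+m(1)\quad\text{if $m$ is nondecreasing and }m(0)=0.\tag{S.11}$$
This proves that $\psi_k$ is monotone.

By (S.11), for any fixed continuous $g$, the map $w\mapsto H(B+g+w\iota)$ increases at rate at least one. So $H(W+g)$ has a density bounded by one. Since $D_k(W)>0$ a.s., the probability $\mathbb P(Z>xD_k(W))$ decreases continuously from $1/2$ to 0 in $x$, and $x_k$ exists. From now on $x=x_k$.

By scale invariance we may take $\Omega=1$. Under Assumption 2.1, $|H(S_e+g\circ\tau)-H(W+g)|\le(1+2x_k)\delta$ except with probability $\delta$. Therefore
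$$\sup_u\big|\mathbb P(H(S_e+g\circ\tau)>u)-\mathbb P(H(W+g)>u)\big|\le2(1+x_k)\delta.\tag{S.12}$$

*Step 2: concentration.* Run a Wiener process until it first falls one unit below its running maximum, restart, and repeat. The durations $\theta_1,\theta_2,\dots$ are i.i.d. By Lévy's theorem each is distributed as the exit time of a Wiener process from $(-1,1)$. So they have mean one and finite moments of all orders.

This greedy rule completes $k$ falls as early as possible. By scaling, $\mathbb P(D_k(W)\ge h)=\mathbb P(h^2\sum_{i\le k}\theta_i\le1)$. Thus $\sqrt kD_k(W)$ has the law of $\bar\theta^{-1/2}$, where $\bar\theta$ is the average of $\theta_1,\dots,\theta_k$.

Jensen's inequality gives $\mathbb E\bar\theta^{-4}\le\mathbb E\theta_1^{-4}=\mathbb ED_1(W)^8<\infty$. By the Hölder and Marcinkiewicz–Zygmund inequalities,
$$\|\sqrt kD_k(W)-1\|_4\le\|\bar\theta^{-1/2}\|_8\,\|\bar\theta-1\|_8\le Ck^{-1/2}.\tag{S.13}$$
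In particular $c_k=x_k/\sqrt k\to z$, so $x_k\le C\sqrt k$. The ERP bound follows from (S.12) with $g=0$.

*Step 3: the critical value.* Let $V=x_kD_k(W)$, so that $H(W)=Z-V$. Given $B$, $V$ is nonincreasing in $Z$. Hence
$$\mathbb P(V\ge v\mid Z=w)\le\frac{\mathbb P(V\ge v)}{\Phi(w)},\qquad\mathbb P(V<v\mid Z=w)\le\frac{\mathbb P(V<v)}{\Phi(-w)}.\tag{S.14}$$
For $u>0$, let $a_u(w)=\mathbf 1\{w>u\}-\mathbb P(V<w\mid Z=w)$. Use the first bound when $w>u$ and the second when $w\le u$. This gives
$$|a_u(w)|\le\mathbb P(|V-u|\ge|w-u|)/\Phi(-u).\tag{S.15}$$
With $u=c_k$, we get
$$|\Phi(-c_k)-\alpha|=\Big|\int a_{c_k}\varphi\Big|\le C\,\mathbb E|V-c_k|\le Ck^{-1/2}.$$
So $|c_k-z|\le Ck^{-1/2}$, and by (S.13),
$$\|V-z\|_4\le Ck^{-1/2}.\tag{S.16}$$

*Step 4: constant means.* Since $\int a_z\varphi=0$,
$$\Phi(\beta-z)-\mathbb P(H(W+\beta\iota)>0)=\int a_z(w)\Big[\varphi(w-\beta)-\frac{\varphi(z-\beta)}{\varphi(z)}\varphi(w)\Big]dw.$$
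The bracket vanishes at $w=z$ and is Lipschitz in $w$, uniformly in $\beta$. By (S.15)–(S.16), the integral is at most $C\,\mathbb E(V-z)^2\le C/k$. Now apply (S.12) with $\tau=\iota$ and $g=\beta\iota$.

*Step 5: time-varying means.* By (S.11), $H(S_y)\ge H(S_e)+\beta$. By (S.12), the power is at least $\mathbb P(Z+\beta>V)-C\sqrt k\,\delta$. A probability is at most its square root, so (S.14) gives
$$\Phi(\beta-z)-\mathbb P(Z+\beta>V)\le\mathbb P(z<Z+\beta\le V)\le\sup_w\frac{\varphi(w)}{\sqrt{\Phi(w)}}\int_0^\infty\mathbb P(V-z\ge v)^{1/2}\,dv.$$
The supremum is finite. By Markov's inequality the integral is at most $2\|V-z\|_4$, and (S.16) completes the proof. $\square$

### S.A.4 Proof of Theorem 4.2

Constants here may depend on $K$. We may take $\Omega=1$. We may also assume $k\ge4z^2K$, since the bound is otherwise trivial.

The functional $\widehat\sigma_k$ is unchanged by adding a multiple of $\iota$, and it is $2\sqrt k$-Lipschitz on paths starting at zero. Replacing $S_e$ by $W\circ\tau$ thus changes $S_y(1)-z\widehat\sigma_k(S_y)$ by at most $C\sqrt k\,\delta$, except with probability $\delta$. So it suffices to show that
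$$\sup_{\beta\in\mathbb R}\big|\mathbb P\big(Z+\beta>z\,\widehat\sigma_k(W\circ\tau)\big)-\Phi(\beta-z)\big|\le C/k.\tag{S.17}$$

The block increments of $W\circ\tau$ are independent, with variances $v_i\le K/k$ that sum to one. Write their vector as $Zv+U$. Then $U$ is Gaussian and independent of $Z$, with covariance at most $\mathrm{diag}(v)$. Let $\Pi$ be the centering projection on $\mathbb R^k$ and $|\cdot|$ the Euclidean norm. Put $\sigma(w)=|\Pi(wv+U)|$ and $\rho=\sigma(0)$, so that $\widehat\sigma_k(W\circ\tau)=\sigma(Z)$.

We have
$$|v|^2\le K/k,\qquad \mathbb E\rho^2=1-1/k-|\Pi v|^2,\qquad \mathrm{Var}(\rho^2)\le2|v|^2 .$$
It follows that
$$\mathbb E(\rho-1)^2\le\mathbb E(\rho^2-1)^2\le C/k,\qquad|\mathbb E\rho-1|=\tfrac12\big|\mathbb E\rho^2-1-\mathbb E(\rho-1)^2\big|\le C/k.$$
A second-order Taylor expansion gives $|\mathbb E\Phi(\beta-z\rho)-\Phi(\beta-z)|\le C/k$.

Next, let $\Xi=2|U'\Pi v|+2|v|^2+\mathbf 1\{\rho<1/2\}$. Since $\mathrm{Var}(U'\Pi v)\le(K/k)^2$, we have $\mathbb E\,\Xi\le C/k$. Moreover,
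$$|\sigma(w)-\rho|\le(1+w^2)\,\Xi .$$
This follows by expanding $\sigma(w)^2$ when $\rho\ge1/2$, and from $|\sigma(w)-\rho|\le|w||v|$ otherwise.

Given $U$, the function $w+\beta-z\sigma(w)$ increases at rate at least $1/2$. Let $w_1$ be its root and $w_0=z\rho-\beta$. The function equals $-w_0$ at zero, so $w_0$ and $w_1$ have the same sign. Also,
$$|w_1-w_0|=z|\sigma(w_1)-\rho|\qquad\text{and}\qquad|w_1-w_0|\le2z|\sigma(w_0)-\rho|.$$
With $\underline w=\min(|w_0|,|w_1|)$, we obtain $|\Phi(w_1)-\Phi(w_0)|\le2z\,\varphi(\underline w)(1+\underline w^2)\,\Xi\le C\,\Xi$. The probability in (S.17) is $\mathbb E\Phi(-w_1)$, so (S.17) follows. $\square$

### S.A.5 Proof of Theorem 4.3

The classes $\mathcal P_K(\delta)$ increase with $K$ and contain Gaussian white noise.

For part (i), take $C\ge1$, so that $\Delta\ge\delta^{2/3}\ge\delta$. Let $\mathrm{PL}_1^{\rm c}(\psi)\le\Delta$. If $\mathrm{ERP}_1(\psi)\le\Delta$, Theorem 3.1 gives the lower bound. Otherwise $\mathrm{ERP}_1(\psi)>\Delta\ge\delta/\sqrt\Delta$. For the upper bound, use $\psi_k$ with $k=\lceil C'/\Delta\rceil$ and $C'$ large. By Theorem 4.1, its ERP is at most $C''\delta/\sqrt\Delta$ and its loss is at most $\Delta/2+C''\delta/\sqrt\Delta$. The loss is at most $\Delta$ once $\Delta$ exceeds a large multiple of $\delta^{2/3}$.

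For part (ii), let $\Delta=\max\{\delta,\ \mathrm{ERP}_K(\psi)+\mathrm{PL}^{\rm c}_K(\psi)\}$. Either $\Delta>\Delta_0$, or Theorem 3.1 gives $\Delta\ge c\delta/\sqrt\Delta$. In both cases $\Delta\ge c\delta^{2/3}>\delta$ for small $\delta_0$, which proves the lower bound. The upper bound is Theorem 4.2 with $k=\lceil\delta^{-2/3}\rceil$.

Part (iii) follows from Theorem 3.2, and from Theorem 4.1 with $k=\lceil1/\delta\rceil$. $\square$

### S.A.6 Proof of Theorem 4.4

Constants here depend on $\Gamma$. Let $R_t=\sum_{s\le t}e_s$ and $v(t)=\mathrm{Cov}(R_t,R_T)$. For $s\le t$,
$$|\mathrm{Cov}(R_s,R_t)-v(s)|\le\sum_{i\le s}\sum_{j>t}|\mathbb E(e_ie_j)|\le\sum_{i\le s}\frac{\Gamma}{(t+1-i)^2}\le\frac{2\Gamma}{t-s+1}.\tag{S.18}$$
The same bound on the double sum, applied at the cut points $s$ and $t$, gives
$$\mathrm{Var}(R_t-R_s)\le v(t)-v(s)+4\Gamma.\tag{S.19}$$

Let $\mathcal R$ consist of 0 and the dates at which $v$ exceeds all its earlier values. Let $W'$ be a Wiener process on $[0,\infty)$. Let $E$ be the covariance matrix of $(R_t)_{t\in\mathcal R}$ minus that of $(W'(v(t)))_{t\in\mathcal R}$. By (S.18), the absolute row sums of $E$ are at most $M=C\log T$, and hence so is its operator norm.

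Add independent $\mathscr N(0,MI-E)$ noise to the first vector and independent $\mathscr N(0,MI)$ noise to the second. The two sums have the same law, so they can be coupled to be equal. Each noise coordinate has variance at most $2M$. Thus, except with probability $C/T$,
$$\max_{t\in\mathcal R}|R_t-W'(v(t))|\le C\log T.$$

For any date $t$, let $t^-$ be the last element of $\mathcal R$ not after $t$. Since $v(t)\le v(t^-)$, (S.19) gives $\mathrm{Var}(R_t-R_{t^-})\le4\Gamma$. Let $\bar v$ interpolate $t\mapsto v(t^-)$ linearly. It is nondecreasing and rises by at most $\Gamma$ per period. Gaussian tail bounds for $R_t-R_{t^-}$, and for the oscillation of $W'\circ\bar v$ within each period, now give
$$\sup_{r\in[0,1]}\big|\sqrt T\,S_e(r)-W'(\bar v(Tr))\big|\le C\log T,$$
except with probability $C/T$.

Take $\Omega=\bar v(T)/T\ge1/\Gamma$, $\tau(r)=\bar v(Tr)/\bar v(T)$ and $W(u)=W'(u\bar v(T))/\sqrt{\bar v(T)}$. This verifies Assumption 2.1. The ERP bound follows from Theorem 4.1. $\square$
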